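\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asu}{{\sc Assumption}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\xo}{\bx^{\mathrm{o}}}
\newcommand{\xp}{\bx^{\mathrm{p}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sw}{\mathsf{S}}

\begin{document}

\title{Localizing the Metropolis-within-Gibbs acceptance probability for SDEs on a ring:
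the worst-case window is doubly exponential in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Tong accelerate Metropolis-within-Gibbs (MwG) sampling of the initial condition of a
stochastic differential equation (SDE) by solving the equation only near the updated block.
A radius linear in the time horizon $T$ suffices for this. They also drop distant observations
from the acceptance probability, and leave the error of this second step open for nonlinear SDEs.
We determine how the observation window must grow with $T$. The setting is a ring with Lipschitz
nearest-neighbor drift, bounded Lipschitz diffusion and independent Gaussian observation noise.
Likelihoods are exact, and the error is averaged over data from the model. A window independent
of the dimension always suffices, with no weak-coupling or ellipticity condition. For blocks of
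size at least three, however, its worst-case radius is $\exp(e^{(2\lambda+o(1))T})$, where
$\lambda$ is the growth rate permitted by the Lipschitz condition. It is $e^{(\lambda+o(1))T}$
for linear SDEs and $O(T)$ for ordinary differential equations. The lower bounds use drifts that
depend on the site, on time and on $T$. In the nonlinear example, with all but one initial
coordinate known, smaller windows leave a bias of order one after any number of iterations.
\end{abstract}

\section{Introduction}
\subsection{Inverse problem and localized MCMC}
Suppose a spatially extended system is observed with noise at time $T$, and we wish to sample the
posterior distribution of its initial condition. The Metropolis-within-Gibbs (MwG) sampler of
Morzfeld, Tong and Marzouk \cite{MTM} changes one block of the initial condition at a time.
Each proposal is accepted or rejected according to a likelihood ratio. A sweep through all blocks
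has linear cost if this ratio can be computed from a bounded neighborhood of the block.

Liu and Tong \cite{LT} study this question for stochastic differential equations (SDEs) with
nearest-neighbor interaction on a ring. They prove that the trajectory of a proposal can be
recomputed, to a given accuracy, inside a domain of radius $O(T)$. For an ordinary differential
equation (ODE) with independent observation errors, this also localizes the likelihood ratio.

\subsection{Localization of the likelihood}
For an SDE the likelihood is an average over Brownian paths, and the factors belonging to distant
observations no longer cancel. In \cite[Section 4.2]{LT} they are dropped, on the grounds that
the proposal hardly affects them. The authors refer to \cite{MTM} for linear models. They expect
a similar control of the bias for general SDEs, and leave its verification open.

The difficulty is that distant data carry information about the Brownian paths near the updated
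block, and other observations can relay this information. Estimates of unconditional correlations,
such as those in \cite{CMT}, do not see this effect. Existing localization bounds for conditional
distributions typically assume weak interactions \cite{RvH1,ZG} or strong log-concavity \cite{CLT}.

The closest earlier work on the negative side is by Rebeschini and van Handel \cite{RvH2}.
They start from Blackwell's example \cite{B}, in which products of neighboring independent signs
are observed. They show that on a two-dimensional lattice the resulting long-range conditional
dependence survives a small observation noise. In one dimension, Lloyd, Abanin and Gopalakrishnan
\cite{LAG} find conditional correlation lengths that grow exponentially in time when an ordered
Ising chain is heated. We are not aware of an earlier upper bound on the window for general
Lipschitz SDEs, or of a doubly exponential lower bound.

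\subsection{Size of the observation window}
We work with the Lipschitz conditions of \cite{LT}, a bounded diffusion coefficient and independent
Gaussian observation errors. Let $C_{\bff}$ be the squared Lipschitz constant of the drift at one
site, and let $\lambda=\sqrt{3C_{\bff}}$. We ask for the radius at which the acceptance probability
has mean error at most $\epsilon$, for exact likelihoods and data drawn from the model. For every
$\epsilon\in(0,1)$ and every block size $b\geq3$, the worst case is as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
ODE (essentially \cite{LT}) & linear SDE & nonlinear SDE\\
\hline
\rule{0pt}{14pt}$O(T)$ & $e^{(\lambda+o(1))T}$ & $\exp\big(e^{(2\lambda+o(1))T}\big)$\\
\hline
\end{tabular}
\end{center}
None of these radii depends on the dimension, and in this sense the expectation in \cite{LT} is
correct. But the linear theory is off by a full exponential, and the trajectory estimate by two.

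The lower bound realizes Blackwell's example inside a Lipschitz SDE. A Lipschitz function of a
Gaussian variable cannot be a random sign, so we hide the sign in the choice of a square root on
the unit circle. The upper bound exchanges parts of two conditionally independent copies of the
Brownian paths. Such exchanges are familiar from disagreement percolation \cite{vdB}, and bounding
the interaction across a cut is classical in one dimension \cite{R}. Here that interaction is
unbounded, and the exchanged paths are not Brownian. We handle both problems with a change of
measure whose logarithmic cost is polynomial in $T$. This is what gives the sharp exponent.

\subsection{Organization and preliminaries}
Section \ref{sec:setup} defines the model and the error. Section \ref{sec:window} states the main
theorem and the upper bounds. Section \ref{sec:ex} constructs the examples, and Section
\ref{sec:con} concludes. The proofs are collected in the Appendix.

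A state $\bx$ has $m$ blocks $\bx_j\in\mathbb{R}^b$, indexed by the ring $\mathbb{Z}/m\mathbb{Z}$
with distance $d$. We write $|j|=d(j,0)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm,
$\|\cdot\|_1$ is the $L^1$ norm of a function, and $\TV(p,p')=\frac12\|p-p'\|_1$. We identify
$\mathbb{C}$ with $\mathbb{R}^2$. Constants $c,C,C_0,\ldots$ are positive and depend only on $b$,
$C_{\bff}$ and $C_{\bs}$. Those without a subscript may change between occurrences.
We always take $T\geq1$.

\section{Problem setup}\label{sec:setup}
\subsection{Inverse initial value problem for SDE}
The dynamics and the observations are
\begin{equation}\label{sde}
\begin{split}
d\bx_j(t)&=\bff_j(t,\bx_{j-1}(t),\bx_j(t),\bx_{j+1}(t))\,dt+\bs_j(t,\bx_j(t))\,d\bW_j(t),\\
\by_j&=\bH_j\bx_j(T)+\xi_j .
\end{split}
\end{equation}
The standard Brownian motions $\bW_j$ in $\mathbb{R}^b$ and the errors $\xi_j\sim\N(0,\bI_b)$ are
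all independent. The $b\times b$ matrix $\bH_j$ may be singular, which allows partial observation.

\begin{asu}\label{lip}
The coefficients are measurable, each $\bff_j(\cdot,0)$ is bounded on $[0,T]$, and for all
$\mathbf{a},\mathbf{a}'\in\mathbb{R}^{3b}$ and $\bz,\bz'\in\mathbb{R}^b$,
\[
\|\bff_j(t,\mathbf{a})-\bff_j(t,\mathbf{a}')\|^2\leq C_{\bff}\|\mathbf{a}-\mathbf{a}'\|^2,\qquad
\|\bs_j(t,\bz)-\bs_j(t,\bz')\|^2\leq C_{\bs}\|\bz-\bz'\|^2 .
\]
Moreover $\|\bs_j(t,\bz)\|\leq1$ and $\|\bH_j\|\leq1$.
\end{asu}
The displayed conditions are those of \cite{LT}. The last two bounds are our addition, and they
fix the scale of the signal relative to the observation noise. Throughout, $C_{\bff}>0$ and
$C_{\bs}\geq0$ are fixed, and
\[
\kappa=\sqrt{C_{\bff}},\qquad \lambda=\sqrt{3C_{\bff}} .
\]
We call the model \emph{linear} if $\bff_j$ is affine in the state and $\bs_j$ depends only on $t$.

\subsection{MwG with a localized acceptance probability}
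Let $p(\by|\bx)$ be the density of the data given the initial condition $\bx$. MwG visits the
blocks in order. At block $i_\star$ it turns the current state $\xo$ into a proposal $\xp$ by
redrawing that block from the conditional prior. Let $B=\{j:d(j,i_\star)\leq\ell\}$ be the window
of radius $\ell$. The exact and the localized acceptance probabilities are
\[
\alpha=\min\Big\{1,\frac{p(\by|\xp)}{p(\by|\xo)}\Big\},\qquad
\alpha_\ell=\min\Big\{1,\frac{p(\by_B|\xp)}{p(\by_B|\xo)}\Big\}.
\]
Thus $\alpha_\ell$ is the rule of \cite[Section 4.2]{LT} with exact SDE solves and infinitely many
Brownian samples. We call the chain that uses it \emph{localized MwG}. Its error is
\[
\Err(\ell)=\E|\alpha-\alpha_\ell|,\qquad \by\sim p(\cdot|\xo).
\]
This is the conditional law of $\by$ given $(\xo,\xp)$ when the data come from the model and MwG
is stationary. After a rotation we may assume $i_\star=0$.

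Let $\ell_\epsilon(T)$ be the least integer such that $\Err(\ell)\leq\epsilon$ for all
$\ell\geq\ell_\epsilon(T)$, all $m$, all models satisfying Assumption \ref{lip}, and all $\xo,\xp$
that differ only in block $0$ and satisfy $\|\xo-\xp\|\leq1$. Restricting to linear models defines
$\ell^{\mathrm{lin}}_\epsilon(T)$, and restricting to $\bs_j\equiv0$ defines
$\ell^{\mathrm{ode}}_\epsilon(T)$.

\section{Size of the observation window}\label{sec:window}
\subsection{Worst-case growth in time}
\begin{thm}\label{main}
Let $b\geq3$ and $\epsilon\in(0,1)$. As $T\to\infty$,
\[
\ell^{\mathrm{ode}}_\epsilon(T)=O(T),\qquad
\frac{\log\ell^{\mathrm{lin}}_\epsilon(T)}{T}\to\lambda,\qquad
\frac{\log\log\ell_\epsilon(T)}{T}\to2\lambda .
\]
\end{thm}
The limits do not involve $C_{\bs}$. So bounded multiplicative noise is no worse on this scale
than the additive noise used in our examples.

\subsection{A dimension-independent upper bound}
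\begin{thm}\label{upper}
Under Assumption \ref{lip}, let $\xo,\xp$ differ only in block $0$, and put
$h=\max\{1,\|\xo-\xp\|\}$. Then for all $b$, $m$ and $\ell$,
\[
\Err(\ell)\leq2h\exp\big(-\sqrt{\ell/\Xi}\big),\qquad \Xi=\exp\big(CT^5e^{2\lambda T}\big).
\]
\end{thm}
Because of this decay in $\ell$, a window polylogarithmic in $m$ controls a whole stationary run.

\begin{prop}\label{run}
Under Assumption \ref{lip}, suppose $\E\|\bx_j\|^2\leq1$ under the prior for every $j$, and draw
$\by$ from the Bayesian model. Start MwG and localized MwG from the same posterior sample. They can
be coupled to agree throughout $K$ sweeps with probability at least
$1-6mK\exp(-\sqrt{\ell/\Xi})$, the probability including the draw of $\by$.
\end{prop}

\subsection{Linear models}
\begin{prop}\label{lin}
For every $b$ and $\epsilon\in(0,1)$, we have
$\ell^{\mathrm{lin}}_\epsilon(T)\leq CT^{3/2}e^{\lambda T}\,(T+\log(1/\epsilon))$.
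\end{prop}
The proof adapts the polynomial approximation method of Demko, Moss and Smith \cite{DMS}.

\section{Examples}\label{sec:ex}
Each example runs in two stages, split at $T_1=T-\tau$ with $\tau=6/\kappa$. The first stage
amplifies the noise. The second writes functions of the amplified noise into the observed
coordinates. Coefficients that are not specified are zero, and larger blocks are obtained by
adding idle coordinates. All $o(1)$ terms refer to $T\to\infty$.

\subsection{A chain of hidden phases}\label{sec:wire}
Let $\bx_j=(u_j,v_j)\in\mathbb{R}\times\mathbb{C}$, and let $\bH_j$ be the projection onto $v_j$.
Fix an odd $M\geq3$, an integer $N\geq1$ and $m\geq2NM$. For $1\leq k\leq N$, \emph{cell} $k$
consists of the sites $(k-1)M+1,\ldots,kM$. Every initial coordinate except $u_0(0)$ is zero.

For $t\leq T_1$ let $du_0=\kappa u_0\,dt$, and for $j$ in a cell let
\begin{equation}\label{amp}
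du_j=\frac\lambda3\sum_{\substack{j'\text{ in the cell of }j\\ d(j,j')\leq1}}u_{j'}\,dt
+\mathbf{1}\{j\text{ is the center of its cell}\}\,dW_j ,
\end{equation}
where $W_j$ is the first component of $\bW_j$. By reflection symmetry, the two ends of cell $k$
hold the same value $U_k$ at time $T_1$. The $U_k$ are independent with a common law $\N(0,A^2)$.
With $\Phi$ the standard normal distribution function, put
\[
\psi(u)=\exp\big(2\pi i\,\Phi(u/A)\big),\qquad z_k=\psi(U_k),\qquad
[u]_T=\max\{-T,\min\{u,T\}\}.
\]
The $z_k$ are independent and uniform on the unit circle. For $t>T_1$ the $u_j$ are constant and
$dv_j=\tau^{-1}g_j\,dt$, with $g_j$ given by the following table.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
site $j$ & $g_j$ & resulting $v_j(T)$\\
\hline
$0$ & $[u_0]_T\,\psi(u_1)$ & $[u_0(T_1)]_T\,z_1$\\
left end of cell $k$ & $A\psi(u_j)^2$ & $Az_k^2$\\
right end of cell $k<N$ & $A\psi(u_j)\psi(u_{j+1})$ & $Az_kz_{k+1}$\\
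right end of cell $N$ & $A\psi(u_j)$ & $Az_N$\\
\hline
\end{tabular}
\end{center}
The squares reveal each $z_k$ up to a sign, and they prevent angular errors from accumulating.
The products reveal the relative signs. Only the last site reveals an absolute sign.

\begin{thm}\label{lower}
For every $\delta\in(0,\lambda)$ there is an $M$ such that, for large $T$, this model satisfies
Assumption \ref{lip}. Uniformly in $N\leq\exp(e^{2(\lambda-\delta)T})$, $m\geq2NM$ and $\ell<NM$,
the following hold.
\begin{enumerate}
\item[(i)] If $u_0(0)=\frac12$ in $\xo$ and $u_0(0)=-\frac12$ in $\xp$, then $\alpha_\ell\equiv1$
and $\E\alpha=o(1)$.
\item[(ii)] Give $u_0(0)$ the prior $\N(0,1)$, let the other initial coordinates be known to be
zero, and draw $\by$ from the model. A posterior sample has the true sign of $u_0(0)$ with
probability $1-o(1)$. For fixed $K$, the $K$-th sweep of exact MwG started from the prior has it
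with probability at least $1-2^{-K}-o(1)$. The output of any randomized algorithm that reads only
$\by_B$ is independent of the true sign.
\end{enumerate}
\end{thm}
In this model $u_0$ influences only block $0$, so the local surrogate of \cite{LT} is exact. Under
the prior in (ii), updates of other blocks change nothing. The last assertion therefore applies to
the sampler of \cite[Section 4.2]{LT}, for any number of Brownian samples and of iterations.

Theorems \ref{upper} and \ref{lower} also give a sharp time threshold on a large ring. Fix
$\eta\in(0,1)$. If $2\lambda T\leq(1-\eta)\log\log m$, then $\Xi=m^{o(1)}$. If
$2\lambda T\geq(1+\eta)\log\log m$, we may take $N=\lfloor m/2M\rfloor$. Then every radius below
$m/2-M$ has error $1-o(1)$, so almost the whole ring is needed.

\subsection{Standard prior and nondegenerate noise}\label{sec:std}
Doubly exponential growth does not rely on known coordinates or on degenerate forcing. Let
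$\bx_j=(u_j,v_j,w_j)\in\mathbb{R}\times\mathbb{C}^2$, and let $\bH_j$ project onto $(v_j,w_j)$.
Take $\bs_j\equiv\bI_5$ and the prior $\N(0,\bI_{5m})$. Now put
\[
A=e^{\kappa T/2},\qquad \psi(u)=e^{iu/A},\qquad N=\lfloor\exp(e^{\kappa T}/T^2)\rfloor,\qquad m\geq2N .
\]
For $t\leq T_1$, the drift of $u_j$ is $\kappa u_j$ for $0\leq j\leq N$. For $t>T_1$, the nonzero
drifts are $\tau^{-1}$ times
\begin{align*}
&[u_0]_T\,\psi(u_1)\ \text{ for }v_0, && A\psi(u_j)^2\ \text{ for }v_j,\ 1\leq j\leq N,\\
&A\psi(u_N)\ \text{ for }w_N, && A\psi(u_j)\psi(u_{j+1})\ \text{ for }w_j,\ 1\leq j<N .
\end{align*}

\begin{thm}\label{std}
For large $T$ this model satisfies Assumption \ref{lip}. Run localized MwG from a prior sample for
$K$ sweeps. Uniformly in $\by$, $\ell<N/2$ and $K\leq N$, its coordinate $u_0(0)$ is positive with
probability $\frac12+o(1)$. In contrast, for data drawn from the model,
\[
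\E\Big|\PP\big(u_0(0)>0\,\big|\,\by\big)-\frac12\Big|\geq\frac1\pi\arctan\sqrt{2\kappa}-o(1).
\]
\end{thm}

\subsection{A linear chain}\label{sec:linwire}
Return to the model of Section \ref{sec:wire}, with $N=\lfloor A/T^2\rfloor$ and the pair of Theorem
\ref{lower}(i). Lower the growth rate of $u_0$ to $\log(2T)/T_1$, so that $u_0(T_1)=\pm T$. Replace
the four functions in the table by $u_0+u_1/\sqrt N$, $0$, $u_j-u_{j+1}$ and $u_j$, in that order.

\begin{prop}\label{linlower}
For fixed $M$ and large $T$, this linear model satisfies Assumption \ref{lip}, and
$\Err(\ell)=1-o(1)$ uniformly in $\ell<NM$.
\end{prop}

\section{Conclusions}\label{sec:con}
Under Assumption \ref{lip}, distant observations can be dropped from the MwG acceptance probability
with a mean error that does not depend on the size of the ring. In the worst case the window is
doubly exponential in $T$, with exponent exactly $2\sqrt{3C_{\bff}}$. A small trajectory error
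therefore does not justify a choice of window: in our main example that error is zero.

The examples are designed for a given $T$, and we make no claim that a particular physical model
behaves like them. With the standard Gaussian prior we obtain the exponent $\kappa$ rather than
$2\lambda$, and we do not know the optimal value in that case. Our upper bounds concern single
updates and stationary runs. They do not bound the mixing time or the number of Brownian samples
needed to estimate $\alpha_\ell$.

\section*{Appendix}
\subsection*{Auxiliary lemmas and their proofs}
Write $p_0=p(\cdot|\xo)$ and $p_1=p(\cdot|\xp)$, and let $p_\theta^B$ be the marginal density of
$\by_B$. We often use that two Gaussian densities with a common covariance have $L^1$ distance at
most the Mahalanobis distance between their means.

\begin{lem}\label{err}
For any positive probability densities $p_0,p_1$,
\begin{equation}\label{twosided}
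\TV(p_0,p_1)-\TV(p_0^B,p_1^B)\leq\Err(\ell)\leq
\int\min\{p_0^B,p_1^B\}\,\big\|p_0(\cdot|\by_B)-p_1(\cdot|\by_B)\big\|_1\,d\by_B .
\end{equation}
Replacing each $p_\theta$ by a positive density $\tilde p_\theta$ with
$\|p_\theta-\tilde p_\theta\|_1\leq\eta$ changes $\Err(\ell)$ by at most $6\eta$.
\end{lem}
\begin{pf}
The lower bound follows from $\E\alpha=1-\TV(p_0,p_1)$ and $\E\alpha_\ell=1-\TV(p_0^B,p_1^B)$.
Let $R=p_1/p_0$ and $R_B=p_1^B/p_0^B$. Treating $R_B\leq1$ and $R_B>1$ separately gives
$|\alpha-\alpha_\ell|\leq\min\{1,R_B\}|R/R_B-1|$. Integrating against $p_0$ gives the upper bound.

Next, $\Err(\ell)=\|\min\{p_0,p_1\}-p_0\alpha_\ell\|_1$. The minimum moves by at most $2\eta$ in
$L^1$. Since $p_0^B\alpha_\ell=\min\{p_0^B,p_1^B\}$,
\[
\|p_0\alpha_\ell-\tilde p_0\tilde\alpha_\ell\|_1
\leq\eta+\|p_0^B(\alpha_\ell-\tilde\alpha_\ell)\|_1
\leq2\eta+\|p_0^B\alpha_\ell-\tilde p_0^B\tilde\alpha_\ell\|_1\leq4\eta .
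\]
Adding the two bounds proves the last claim.
\end{pf}

Let $\theta$ be a fair bit, independent of the noise, which selects the initial condition $\xo$ if
$\theta=0$ and $\xp$ if $\theta=1$. Put $\omega_0=(\theta,\bW_0)$ and $\omega_j=\bW_j$ for $j\neq0$,
and let $\mu$ be the product law of $\omega$. For a set $\Lambda$ of sites, let $\bx^\Lambda$ solve
the SDE on the whole ring with $\bs_k$ replaced by zero for $k\notin\Lambda$. Its initial condition
is the one selected by $\theta$ if $0\in\Lambda$, and $\xo$ otherwise. Thus $\bx^\Lambda$ is a
function of $\omega_\Lambda$.

\begin{lem}\label{off}
Let $\Lambda'\subset\Lambda$, $\bz=\bx^\Lambda-\bx^{\Lambda'}$ and
$d(j,\Lambda\setminus\Lambda')\geq\rho$. For either value of $\theta$,
\[
\E\|\bz_j(T)\|^2\leq h^2e^{C_0T-\rho}.
\]
If $0\notin\Lambda$, then $h$ can be replaced by $1$, and for all $s\geq2$,
\[
(\E\|\bz_j(T)\|^s)^{1/s}\leq A_0\sqrt s,\qquad A_0:=C_1\sqrt T\,e^{\lambda T}\geq2 .
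\]
\end{lem}
\begin{pf}
The first bound is a variant of \cite[Proposition 1]{LT}. Let $e_k(t)=\E\|\bz_k(t)\|^2$.
It\^o's formula gives
\[
e_k'\leq(1+bC_{\bs})e_k+C_{\bff}(e_{k-1}+e_k+e_{k+1})+b\,\mathbf{1}\{k\in\Lambda\setminus\Lambda'\}.
\]
Hence $Y=\sum_ke^{-d(j,k)}e_k$ satisfies $Y'\leq CY+4be^{-\rho}$. Also $Y(0)\leq h^2e^{-\rho}$, and
$Y(0)=0$ if $0\notin\Lambda$. Gronwall's inequality gives the first bound.

If $0\notin\Lambda$, then $\bz_k$ is the integral of the difference of the drifts plus a continuous
martingale. Each component of the martingale has quadratic variation at most $4T$, so it is
sub-Gaussian and has $L^s$ norm at most $C\sqrt{sT}$. Let $g(t)=\max_k(\E\|\bz_k(t)\|^s)^{1/s}$.
By Assumption \ref{lip} and the triangle inequality in $L^{s/2}$, the difference of the drifts has
$L^s$ norm at most $\lambda g(t)$. So $g(t)\leq C\sqrt{sT}+\lambda\int_0^tg$, and Gronwall's
inequality applies again.
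\end{pf}

\begin{lem}\label{decode}
Let $z_1,\ldots,z_N$ be unit complex numbers and $\varsigma\in\{\pm1\}$. Suppose each of
$\varsigma z_1$, $z_k^2$ $(k\leq N)$, $z_kz_{k+1}$ $(k<N)$ and $z_N$ is given with an error of modulus
at most $\frac12$. Then a fixed measurable rule recovers $\varsigma$.
\end{lem}
\begin{pf}
Each given number has angular error at most $\pi/6$. Normalize the approximation of $z_k^2$ and let
$\hat z_k$ be its principal square root. For some sign $s_k$, the angle between $s_k\hat z_k$ and $z_k$
is at most $\pi/12$. The approximation of $z_kz_{k+1}$ is then within angle $\pi/3<\pi/2$ of
$s_ks_{k+1}\hat z_k\hat z_{k+1}$, so it determines $s_ks_{k+1}$. In the same way we obtain $s_N$ and
$\varsigma s_1$. The product of all these signs is $\varsigma$.
\end{pf}

\subsection*{Main lemmas and their proofs}
Fix positive integers $r,\nu$ with $(16\nu+1)r\leq\ell$. For $k=1,\ldots,4\nu$, \emph{cut} $k$
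separates $\{|j|\leq4rk\}$ from its complement. The cuts divide the ring into \emph{shells}, and
$\Lambda(j)$ denotes the shell containing $j$. Around cut $k$ define a \emph{core} and a \emph{band},
\[
J_k=\{j:-r<|j|-4rk\leq r\},\qquad O_k=\{j:-2r<|j|-4rk\leq2r\}.
\]
The bands are disjoint and avoid site $0$, and the cores lie in $B$. On a small ring some of these
sets are empty, which does no harm. Put
\[
\rho_j=\tfrac12+\min_k\big||j|-4rk-\tfrac12\big| .
\]
Site $j$ has distance at least $\rho_j$ from the other shells, and it lies in a core exactly when
$\rho_j\leq r$. Each positive integer is the value of $\rho_j$ for at most four sites per cut.

The \emph{truncated model} is $\by_j=F_j(\omega)+\xi_j$, where
\[
F_j=\bH_j\bx_j^{O_k}(T)\ \text{ if }j\in J_k,\qquad
F_j=\bH_j\bx_j^{\Lambda(j)}(T)\ \text{ if $j$ is in no core}.
\]
Let $\widetilde{\Err}$ be the error $\Err(\ell)$ computed from its densities $\tilde p_0,\tilde p_1$
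given $\theta=0,1$.

\begin{lem}\label{trunc}
$\Err(\ell)\leq\widetilde{\Err}+6h\,(32\nu r\,e^{C_0T-r})^{1/2}$.
\end{lem}
\begin{pf}
A site of $J_k$ has distance more than $r$ from the complement of $O_k$. So for either $\theta$,
Lemma \ref{off} gives
\[
\sum_j\E\|F_j-\bH_j\bx_j(T)\|^2\leq h^2e^{C_0T}\cdot4\nu\Big(4re^{-r}+4\sum_{\rho>r}e^{-\rho}\Big)
\leq32\nu r\,h^2e^{C_0T-r}.
\]
The densities $p_\theta$ and $\tilde p_\theta$ are mixtures of unit Gaussians over the same Brownian
paths. Hence $\|p_\theta-\tilde p_\theta\|_1$ is at most the square root of this bound. Apply Lemma
\ref{err}.
\end{pf}

In the rest of this subsection $\PP$ is the law of $(\omega,\by_B)$ in the truncated model. With
respect to the product of $\mu$ and Lebesgue measure it has density
$L(\omega,\by_B)=\prod_{j\in B}\varphi(\by_j-F_j(\omega))$, where $\varphi$ is the standard Gaussian
density. Let $Z(\by_B)=\int L\,d\mu$. The law $\PP^{(2)}$ of $(\omega,\omega',\by_B)$ is defined by
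the density
\[
w=L(\omega,\by_B)L(\omega',\by_B)/Z(\by_B).
\]
Under it, both $(\omega,\by_B)$ and $(\omega',\by_B)$ have law $\PP$.

The \emph{swap} $\sw_k$ exchanges $\omega_j$ and $\omega_j'$ for all $|j|\leq4rk$. The swaps are
commuting involutions that preserve $\mu\otimes\mu$. For a set $E$ of cuts, let
$\sw_E=\prod_{k\in E}\sw_k$. Define
\[
\Delta_k=\log(w\circ\sw_k)-\log w .
\]
Consider the factor $\varphi(\by_j-F_j(\omega))\varphi(\by_j-F_j(\omega'))$ of $w$. A swap that
exchanges all or none of the variables on which $F_j$ depends leaves it unchanged. So it is
invariant under every swap if $j$ is in no core, and under every swap except possibly $\sw_k$ if
$j\in J_k$. Consequently
\begin{equation}\label{add}
w\circ\sw_E=w\prod_{k\in E}e^{\Delta_k},\qquad |\Delta_k|\circ\sw_E=|\Delta_k| .
\end{equation}

\begin{lem}\label{swap}
$\widetilde{\Err}\leq4\,\E^{(2)}\prod_{k=1}^{4\nu}|\tanh(\Delta_k/2)|$.
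\end{lem}
\begin{pf}
Generate $\by_{B^c}$ from $\omega$ with independent observation errors. Let $g(\by)$ be the sign of
$\tilde p_0(\by_{B^c}|\by_B)-\tilde p_1(\by_{B^c}|\by_B)$, and let $\bar g$ be its average over those
errors. Then $|\bar g|\leq1$. Also $\bar g$ depends only on $\by_B$ and on the outermost shell of
$\omega$, which no swap touches. Put $\chi=(\theta'-\theta)\bar g$. As
$Z=(\tilde p_0^B+\tilde p_1^B)/2$, the upper bound in \eqref{twosided} gives
\[
\E^{(2)}\chi=\int\frac{\tilde p_0^B\tilde p_1^B}{2(\tilde p_0^B+\tilde p_1^B)}
\big\|\tilde p_0(\cdot|\by_B)-\tilde p_1(\cdot|\by_B)\big\|_1\,d\by_B\geq\frac14\widetilde{\Err}.
\]
Every $\sw_k$ reverses the sign of $\chi$. Averaging over the changes of variables $\sw_E$ and
using \eqref{add}, we get
\[
\E^{(2)}\chi=\int\chi\,w\prod_k\frac{1-e^{\Delta_k}}2
\leq\int w\prod_k\frac{1+e^{\Delta_k}}2\prod_k|\tanh(\Delta_k/2)|
=\int w\prod_k|\tanh(\Delta_k/2)| .
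\]
The last equality is the same averaging, applied to a function invariant under all swaps.
\end{pf}

\begin{lem}\label{barrier}
There is a number $U$ with $C_0T\leq U\leq CT^5e^{2\lambda T}$, independent of $r$ and $\nu$, such that
\[
\PP^{(2)}\big(\text{fewer than $\nu$ cuts satisfy }|\Delta_k|\leq U\big)\leq4e^{-\nu}.
\]
\end{lem}
\begin{pf}
\emph{Step 1: the interaction across a cut.} For $j\in J_k$ let
\[
G_j=\bH_j\bx_j^{O_k\cap\Lambda(j)}(T),\qquad D_j=F_j-G_j,\qquad D^{(k)}=(D_j)_{j\in J_k}.
\]
Each $G_j$ depends on a single shell, and $D^{(k)}$ depends only on $\omega_{O_k}$. Under $\mu$,
Lemma \ref{off} gives
\begin{equation}\label{Dmom}
\E\|D_j\|^2\leq e^{C_0T-\rho_j},\qquad(\E\|D_j\|^s)^{1/s}\leq A_0\sqrt s\quad(s\geq2).
\end{equation}
Let $s\geq\max\{2,C_0T\}$. At most $12s$ sites of $J_k$ have $\rho_j\leq3s$. Their part of $D^{(k)}$
has $L^s$ norm at most $\sqrt{12}A_0s$, so its length exceeds $e\sqrt{12}A_0s$ with probability at
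most $e^{-s}$. The remaining part has second moment at most $7e^{C_0T-3s}\leq e^{-s}$. Since
$e\sqrt{12}A_0s+1\leq10A_0s$,
\begin{equation}\label{Dtail}
\mu\big(\|D^{(k)}\|>10A_0s\big)\leq2e^{-s}.
\end{equation}
Define
\[
V_k(\omega,\by_B)=\sum_{j\in J_k}\log\frac{\varphi(\by_j-F_j)}{\varphi(\by_j-G_j)}
=\sum_{j\in J_k}\langle\by_j-G_j,D_j\rangle-\frac12\|D^{(k)}\|^2 .
\]
The products $\varphi(\by_j-G_j(\omega))\varphi(\by_j-G_j(\omega'))$ are invariant under all swaps.
So if $k\in E$ and $(\hat\omega,\hat\omega')=\sw_E(\omega,\omega')$, then, omitting the argument $\by_B$,
\begin{equation}\label{four}
\Delta_k=V_k(\hat\omega)+V_k(\hat\omega')-V_k(\omega)-V_k(\omega').
\end{equation}

\emph{Step 2: a reference law.} Call $j\in J_k$ \emph{near} if $\rho_j\leq C_0T$. Put $a_j=A_0$ at near
sites and $a_j=1$ at the other sites of $J_k$. Let $\QQ_E$ be the law of $(\omega,\by_B)$ in which
$\omega\sim\mu$ and
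\[
\by_j=G_j+a_j\xi_j\ \text{ for }j\in\textstyle\bigcup_{k\in E}J_k,\qquad
\by_j=F_j+\xi_j\ \text{ for the other }j\in B .
\]
Let $Z_E$ be its marginal density of $\by_B$, and define $\QQ_E^{(2)}$ from $\QQ_E$ as $\PP^{(2)}$ was
defined from $\PP$. No factor of the density of $\QQ_E$ depends on both sides of a cut in $E$.
Therefore $\QQ_E^{(2)}$ is invariant under $\sw_E$. Moreover
\begin{equation}\label{RN}
\frac{d\PP^{(2)}}{d\QQ_E^{(2)}}=\frac{Z_E}{Z}\exp\sum_{k\in E}\big(I_k(\omega)+I_k(\omega')\big),
\end{equation}
where
\[
I_k=\sum_{j\in J_k}\Big(b\log a_j+\frac{\|\by_j-G_j\|^2}{2a_j^2}-\frac{\|\by_j-F_j\|^2}2\Big).
\]

Under $\PP$ we have $\by_j-G_j=\xi_j+D_j$. There are at most $4C_0T$ near sites in $J_k$. Each
contributes at most $b\log A_0+\|\xi_j+D_j\|^2/(2A_0^2)$ to $I_k$, a nonnegative quantity of mean at
most $CT$. The other sites contribute $\sum_j(\langle\xi_j,D_j\rangle+\frac12\|D_j\|^2)$, and for them
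$\sum_j\E\|D_j\|^2\leq7$ by \eqref{Dmom}. Hence $\E\max\{I_k,0\}\leq CT^2$. In the same way
$\E\|D^{(k)}\|^2\leq CTA_0^2$ and $\E|V_k|\leq CTA_0^2$.

Call cut $k$ \emph{regular} for $\omega$ if $I_k\leq q$ and $|V_k|\leq qA_0^2$, where $q=C_2T^2$. By
Markov's inequality we can choose $C_2$ so that $q\geq\max\{4,C_0T\}$ and each cut is irregular with
$\PP$-probability at most $1/50$. These events are independent under $\PP$, because the $k$-th depends
only on $\omega_{O_k}$ and $\xi_{J_k}$.

\emph{Step 3: the swapped paths.} Put
\[
s=10q,\qquad V_\star=60A_0^2s^2,\qquad U=2V_\star+2qA_0^2 .
\]
Then $U$ lies in the stated range. Under $\QQ_E$ and for $k\in E$,
\[
V_k=\sum_{j\in J_k}a_j\langle\xi_j,D_j\rangle-\tfrac12\|D^{(k)}\|^2 ,
\]
and these variables are independent. Given $\omega$, the sum is centered Gaussian with standard
deviation at most $A_0\|D^{(k)}\|$. So \eqref{Dtail} gives
\[
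\QQ_E(|V_k|>V_\star)\leq2e^{-s}+2e^{-s^2/2}\leq4e^{-s}.
\]

Call cut $k$ \emph{blocked} if it is regular for both $\omega$ and $\omega'$ but $|\Delta_k|>U$. Fix $E$
with $|E|=\nu$, and let $\mathcal{B}_E$ be the event that all cuts in $E$ are blocked. On
$\mathcal{B}_E$, \eqref{four} shows that one of $\hat\omega,\hat\omega'$ has $|V_k|>V_\star$ for at
least $\nu/2$ cuts in $E$. Under $\QQ_E^{(2)}$, both $(\hat\omega,\by_B)$ and $(\hat\omega',\by_B)$ have
law $\QQ_E$. Thus
\[
\QQ_E^{(2)}(\mathcal{B}_E)\leq2\cdot2^\nu(4e^{-s})^{\nu/2}\leq8^\nu e^{-5q\nu}.
\]
The ratio $Z_E/Z$ has mean one under $\PP$, so it exceeds $e^{q\nu}$ with probability at most
$e^{-q\nu}$. On the rest of $\mathcal{B}_E$, the density \eqref{RN} is at most $e^{3q\nu}$. Therefore
\[
\PP^{(2)}(\mathcal{B}_E)\leq e^{-q\nu}+8^\nu e^{-2q\nu}\leq2\cdot50^{-\nu}.
\]

Finally, suppose fewer than $\nu$ of the $4\nu$ cuts have $|\Delta_k|\leq U$. Then some $\nu$ cuts are
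all irregular for $\omega$, or all irregular for $\omega'$, or all blocked. There are at most $16^\nu$
sets of cuts, so this has probability at most $16^\nu\cdot4\cdot50^{-\nu}\leq4e^{-\nu}$.
\end{pf}

\subsection*{Proofs of propositions and theorems}
\begin{pf}[The proof of Theorem \ref{upper}]
Since $\tanh(U/2)\leq1-e^{-U}$, Lemmas \ref{trunc}--\ref{barrier} give
\[
\Err(\ell)\leq20\exp(-\nu e^{-U})+6h\,(32\nu r\,e^{C_0T-r})^{1/2}
\qquad\text{whenever }\ell\geq(16\nu+1)r .
\]
For $\epsilon\in(0,1)$ take $\nu=\lceil e^U\log(40/\epsilon)\rceil$ and
$r=\lceil C(U+\log(2/\epsilon))\rceil$. If $C$ is large, each term is at most $h\epsilon/2$. Also
$(16\nu+1)r\leq\Xi\log^2(2/\epsilon)$ when the constant in $\Xi$ is large. Now choose
$\epsilon=2\exp(-\sqrt{\ell/\Xi})$. If this number is at least one, the claim is trivial.
\end{pf}

\begin{pf}[The proof of Proposition \ref{run}]
Use the same proposals and uniform variables until the chains first differ. Before every update
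of the exact chain, $(\xo,\by)$ has the joint law of the Bayesian model. The proposal $\xp$ has the
prior law and is conditionally independent of $\by$ given $\xo$. So Theorem \ref{upper} applies given
$(\xo,\xp)$, and $\E h\leq3$. Sum the resulting bound over the $mK$ updates.
\end{pf}

\begin{pf}[The proof of Proposition \ref{lin}]
Let $\Psi(T,t)$ be the propagator of the linear part of the drift, and let $\bH$ and $\bs$ be the block
diagonal matrices formed from $\bH_j$ and $\bs_j$. The Gaussians $p_0,p_1$ have mean difference
$\mathbf{d}=\bH\Psi(T,0)(\xp-\xo)$ and common covariance
\[
\Sigma=\bI+\int_0^T\bH\Psi(T,t)\bs(t)\bs(t)^{\top}\Psi(T,t)^{\top}\bH^{\top}dt .
\]
The drift matrix has norm at most $\lambda$. So $\|\mathbf{d}\|\leq e^{\lambda T}$, and the spectrum of
$\Sigma$ lies in $[1,\beta]$ with $\beta=1+Te^{2\lambda T}$. Let $\Gamma$ multiply block $j$ by $e^{|j|}$.
Conjugating the drift matrix by $\Gamma$ or by $\Gamma^{-1}$ gives a matrix of norm at most $e\lambda$.
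Hence $\|\Gamma\Sigma\Gamma^{-1}\|$ and $\|\Gamma\mathbf{d}\|$ are at most $e^{CT}$.

The two conditional laws given $\by_B$ are Gaussian with a common covariance. Their squared
Mahalanobis distance is
\[
\mathbf{d}^{\top}\Sigma^{-1}\mathbf{d}-\mathbf{d}_B^{\top}(\Sigma_{BB})^{-1}\mathbf{d}_B
=\min_{\mathbf{a}}\,(\Sigma\mathbf{a}-\mathbf{d})^{\top}\Sigma^{-1}(\Sigma\mathbf{a}-\mathbf{d}),
\]
where $\mathbf{a}$ ranges over vectors supported in $B$. By \eqref{twosided},
$\Err(\ell)\leq\|\Sigma\mathbf{a}-\mathbf{d}\|$ for every such $\mathbf{a}$.

Let $1-zP(z)$ be the Chebyshev polynomial of degree $k$ for $[1,\beta]$, normalized to equal one at
$z=0$. On $[1,\beta]$ its modulus is at most $2e^{-2k/\sqrt\beta}$. Its roots are at least one, so the
moduli of its coefficients sum to at most $2^k$. It follows that
$\|\Gamma P(\Sigma)\mathbf{d}\|\leq e^{CTk}$. Let $\mathbf{a}$ be the restriction of $P(\Sigma)\mathbf{d}$
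to $B$. Then
\[
\Err(\ell)\leq2e^{\lambda T-2k/\sqrt\beta}+\beta e^{CTk-\ell}.
\]
Take $k=\lceil\sqrt\beta(\lambda T+\log(4/\epsilon))\rceil$. The right side is at most $\epsilon$ for all
$\ell\geq CTk+\log(2\beta/\epsilon)$.
\end{pf}

\begin{pf}[The proof of Theorem \ref{lower}]
Let $\mathbf{J}$ be the symmetric $M\times M$ drift matrix in \eqref{amp}. Its largest eigenvalue
\[
\lambda_M=\frac\lambda3\Big(1+2\cos\frac{\pi}{M+1}\Big)
\]
is simple and has a positive eigenvector. So for fixed $M$,
\begin{equation}\label{A}
A^2=\int_0^{T_1}\big((e^{t\mathbf{J}})_{1,(M+1)/2}\big)^2dt=e^{2\lambda_MT+O(1)} .
\end{equation}
Choose $M$ with $\lambda_M>\lambda-\delta$. The first stage satisfies Assumption \ref{lip} because
$3(\lambda/3)^2=\kappa^2=C_{\bff}$. We have $|\psi'|\leq\sqrt{2\pi}/A$, and $A\geq T$ for large $T$. So
every $g_j$ is $6$-Lipschitz, and the second stage satisfies Assumption \ref{lip} as well.

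If $\ell<NM$, the window misses site $NM$. Negating $u_0(0)$ and all the $z_k$ preserves every other
$v_j(T)$, and $(-z_k)$ has the same law as $(z_k)$. Hence the density of $\by_B$ is an even function
of $u_0(0)$. This proves $\alpha_\ell\equiv1$ in (i) and the last assertion of (ii).

Call $u_0(0)$ \emph{saturated} if $|u_0(0)|\geq Te^{-\kappa T_1}$. In that case $v_0(T)=\varsigma Tz_1$,
where $\varsigma$ is the sign of $u_0(0)$. Divide the observation of $v_0$ by $T$, and the other $2N$
observations in the table by $A$. Lemma \ref{decode} then recovers $\varsigma$ from $\by$, except with
probability at most
\[
e^{-T^2/8}+2Ne^{-A^2/8}=o(1).
\]
In (i), this gives $\E\alpha=1-\TV(p_0,p_1)=o(1)$.

In (ii), a prior draw is saturated with probability $1-o(1)$. A posterior sample has the same joint
law with $\by$ as the truth. So both have the decoded sign with probability $1-o(1)$. For exact MwG
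with $K$ fixed, the truth, the starting point and the $K$ proposals are all saturated with probability
$1-o(1)$. On saturated values the likelihood depends only on the sign. By (i) and its mirror image,
the likelihood ratio of the wrong sign to the true sign tends to zero in probability. So with
probability $1-o(1)$, the chain accepts every proposal with the true sign and never leaves that sign
afterwards. Such a proposal occurs with probability $1-2^{-K}$.
\end{pf}

\begin{pf}[The proof of Theorem \ref{std}]
For large $T$ the four functions in Section \ref{sec:std} give a $6$-Lipschitz map at each site, so
Assumption \ref{lip} holds.

Given the initial condition, the variables $u_j(T_1)/A$, $1\leq j\leq N$, are independent Gaussians of
variance $a^2=(e^{2\kappa T_1}-1)/(2\kappa A^2)\geq ce^{\kappa T}$. The observations depend on them only
through $z_j=\psi(u_j(T_1))$. By the Fourier series of a wrapped Gaussian, the density of $z_j$ is
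within a factor $1\pm3e^{-a^2/2}$ of the uniform density, whatever the mean. So negating all the $z_j$
changes their joint density by a factor in $[e^{-\gamma},e^{\gamma}]$, where $\gamma=7Ne^{-a^2/2}$.

Let $\mathsf{F}$ negate the coordinate $u_0(0)$. Negate $u_0(0)$, the Brownian motion driving $u_0$, and
all the $z_j$, keeping the later increments of $u_1,\ldots,u_N$ and the noise in the observed coordinates.
This preserves every observed coordinate except $w_N$. So for any window $B$ that misses site $N$,
\begin{equation}\label{flip}
e^{-\gamma}\leq\frac{p(\by_B|\mathsf{F}\bx)}{p(\by_B|\bx)}\leq e^{\gamma}
\qquad\text{for all }\bx\text{ and }\by .
\end{equation}
If $B$ misses site $0$, the ratio equals one. As $2\ell<N=d(0,N)$, \eqref{flip} holds for every window.

Applying $\mathsf{F}$ to both the state and the proposal therefore changes $\alpha_\ell$ by at most
$2\gamma$. It changes nothing at blocks outside $\{0,\ldots,N\}$, which are decoupled from the rest. The
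initial law and the proposal kernels are invariant under $\mathsf{F}$. So after $K\leq N$ sweeps, the law
of the chain and its image under $\mathsf{F}$ have total variation distance at most
$2\gamma(N+1)N=o(1)$. This proves the first claim.

Now draw the data from the model. By the reflection principle, with probability $1-o(1)$ none of
$u_1,\ldots,u_N$ moves by more than $A/8$ during $[T_1,T]$, and $|u_0|\geq T$ throughout that interval.
Let $\varsigma$ be the sign of $u_0(T_1)$. On this event the integrated drifts are within $A/4$ of
$Az_j^2$, $Az_jz_{j+1}$ and $Az_N$, and within $T/4$ of $\varsigma Tz_1$. The initial value, the forcing and
the observation error add a $\N(0,(T+2)\bI_2)$ variable to each. These additions are at most $A/4$,
respectively $T/4$, except with probability $2Ne^{-cA^2/T}+e^{-cT}=o(1)$. So Lemma \ref{decode} recovers
$\varsigma$ with probability $1-o(1)$.

Finally, $e^{-\kappa T_1}u_0(T_1)$ is $u_0(0)$ plus an independent centered Gaussian of variance less than
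$1/(2\kappa)$. So $\varsigma$ is the sign of $u_0(0)$ with probability at least
$\frac12+\frac1\pi\arctan\sqrt{2\kappa}$. No rule based on $\by$ guesses this sign with probability above
$\frac12+\E|\PP(u_0(0)>0|\by)-\frac12|$. This proves the second claim.
\end{pf}

\begin{pf}[The proof of Proposition \ref{linlower}]
The new functions $g_j$ are $\sqrt2$-Lipschitz, and $\log(2T)/T_1\leq\kappa$ for large $T$. The informative
observations are $\pm T+U_1/\sqrt N$, $U_k-U_{k+1}$ $(k<N)$ and $U_N$, each with an independent $\N(0,1)$
error. Subtracting $N^{-1/2}$ times the sum of the last $N$ from the first leaves $\pm T+\N(0,2)$. So
$\TV(p_0,p_1)\to1$.

The window misses the observation of $U_N$. The average $\bar U=N^{-1}\sum_kU_k$ is independent of
$(U_k-\bar U)_k$. It enters $\by_B$ only at site $0$, through the term
$\bar U/\sqrt N\sim\N(0,A^2/N^2)$. Conditioning on everything else gives
$\TV(p_0^B,p_1^B)\leq TN/A\leq1/T$. Now apply the lower bound in \eqref{twosided}.
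\end{pf}

\begin{pf}[The proof of Theorem \ref{main}]
For an ODE, apply Lemma \ref{off} with $\Lambda$ the whole ring, $\Lambda'=\Lambda\setminus\{0\}$ and
$\theta=1$. Together with \eqref{twosided} it gives $\Err(\ell)^2\leq\sum_{|j|>\ell}e^{C_0T-|j|}$, so
$\ell^{\mathrm{ode}}_\epsilon(T)=O(T)$.

Proposition \ref{lin} gives $\limsup T^{-1}\log\ell^{\mathrm{lin}}_\epsilon(T)\leq\lambda$. Proposition
\ref{linlower} and \eqref{A} show that the lower limit is at least $\lambda_M$ for every odd $M\geq3$, and
$\lambda_M\to\lambda$.

Theorem \ref{upper} gives $\limsup T^{-1}\log\log\ell_\epsilon(T)\leq2\lambda$. Theorem \ref{lower}(i) shows
that the lower limit is at least $2(\lambda-\delta)$ for every $\delta\in(0,\lambda)$.
\end{pf}

\end{document}
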